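# Which Swirls Keep a Real-Time Spatiotemporal Tube Safe?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real-time spatiotemporal tube of Das, Upadhyay and Jagtap steers its center by adding, for each ball obstacle, a singular repulsion and an unspecified orthogonal vector, which we call the swirl. We determine which swirls keep the center outside the obstacles' safety margins before the deadline, when these margins may move and overlap but do not pinch the free space. The swirls considered scale with the repulsion and otherwise depend only on the obstacle's normal, through a bounded rule that is continuous off a closed null set. In dimension $n\ge3$, safety holds in all such environments if and only if a single matrix with positive definite symmetric part maps every normal to the direction of its push. Every other design is defeated by at most three static balls, from an open set of distant starts. Moreover, the opening of the widest corner in which a design fails is comparable to its distance from these linear rules. In odd dimensions, no swirl of constant nonzero relative length is safe, even a discontinuous one. We also classify the continuous safe rules in the plane. Arrival at the target is not addressed.

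## 1 Introduction

A robot that is attracted to a goal and repelled by obstacles can stall where the two effects balance. A common remedy is to push it sideways as well. The real-time spatiotemporal tube (STT) of Das, Upadhyay and Jagtap [1] uses this idea for reach-avoid-stay tasks. Each obstacle contributes a repulsion $m_j$ and a vector $v_j$ to the velocity of the tube center, and the only requirement on $v_j$ is $m_j^\top v_j=0$.

Tangential terms have a long history, including the vortex fields of [2]. Becker et al. [3] prove collision avoidance for second-order circular fields in static planar environments, treating additional obstacles as disturbances. Other methods blend single-obstacle fields with weights that select one obstacle at its boundary [4, 5]. Gonçalves et al. [6] generate circulation for a control barrier function with an orthogonal skew-symmetric matrix. These works analyze particular constructions and do not characterize the tangential terms that can safely be added together.

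The safety proof in [1, Section 3] examines one obstacle at a time. This is justified when the obstacles, enlarged by their safety margins, are disjoint. Where two margins intersect, a vector tangent to one can point into the other, and both terms are singular. The theory of oblique reflection has a test for a given corner with given push directions, the completely-S condition [7, 8]. A real-time tube, however, must fix its rule before it knows which corners it will meet.

We therefore ask which choices of $v_j$ work in every corner. For the rules and the unpinched environments defined in Section 2, the contributions are as follows.

- For $n\ge3$, the safe designs are exactly those given by one linear map. Three static balls suffice to defeat every other design, and two do not always suffice.
- For $n\ge3$, the largest opening of a corner that defeats a design is comparable to the design's distance from the linear rules. The constants depend only on the dimension and the bound on the rules.
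- For $n=2$, a design with continuous rules is safe exactly when all obstacles use one rule, and that rule is odd and strictly increasing in angle.

Explicit examples for a mobile robot and a quadrotor illustrate the results.

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

The unit sphere of $\mathbb R^n$ is $\mathbb S$, the closed ball is $B(x,r)$, and $\mathbb Q^n_*=\mathbb Q^n\setminus\{0\}$. We write $\operatorname{conv}$ for the convex hull and $\operatorname{cone}$ for the set of nonnegative combinations. Positive constants $c,C$ may change from line to line. Throughout, $n\ge2$.

### 2.2 System Definition

Fix a deadline $t_c$, radii $0<\rho_{\min}<\rho_{\max}$, and positive gains. An *environment* is a finite family of balls whose centers $o_j(t)$ and radii $\rho_o^{(j)}(t)\ge0$ are Lipschitz on $[0,t_c]$. The *margin* of obstacle $j$ is the concentric ball of radius $r_j=\rho_o^{(j)}+\rho_{\min}$. Its gap and its normal are

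$$g_j(t,x)=\|x-o_j(t)\|-r_j(t),\qquad u_j(t,x)=\frac{x-o_j(t)}{\|x-o_j(t)\|}.$$

A point is *free* if all its gaps are positive. The tube center of [1] starts at a free point and obeys

$$\dot\sigma=\beta(t)(\eta-\sigma)+\sum_j\theta_j\,(k_{2,j}m_j+k_{3,j}v_j),\qquad \beta(t)=\frac{k_1t_c}{t_c-t}.$$

Here $\eta$ is the target, $v_j\perp m_j$, and

$$m_j=\frac{\sigma-o_j}{g_j^3},\qquad \theta_j=\max\Big\{0,\ \frac1{g_j+\rho_{\min}}-\frac1{\rho_{\max}}\Big\}.$$

The *sensing range* is the set where some $\theta_j$ is positive.

**Definition 2.1.** Fix $K\ge1$. A *rule* is a continuous map $R$ from an open full-measure set $\operatorname{dom}R\subseteq\mathbb S$ to $\mathbb R^n$ such that $u\cdot R(u)=1$ and $\|R(u)\|\le K$. Its *swirl* is $\omega(u)=R(u)-u$, which is orthogonal to $u$. A *design* $\mathcal W$ is a finite nonempty set of rules.

**Assumption 1.** Each obstacle is assigned a rule $R_j\in\mathcal W$, with repetitions allowed, and $k_{3,j}v_j=k_{2,j}\|m_j\|\,\omega_j(u_j)$.

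This permits obstacle-dependent gains and discontinuous choices of null vector. With $\phi_j=k_{2,j}\theta_j\|m_j\|$, the dynamics become

$$\dot\sigma=\beta(t)(\eta-\sigma)+\sum_j\phi_jR_j(u_j).\tag{1}$$

The weight $\phi_j\ge0$ tends to infinity as $g_j\to0$, and it is bounded where $g_j$ is bounded away from zero.

Solutions are understood in the sense of Filippov [11]. They exist locally and satisfy (1) almost everywhere, with $R_j(u_j)$ replaced by a convex combination of limit values of $R_j$ at $u_j$. A maximal solution in the free space is defined on some $[0,T)$ with $T\le t_c$. It *collides* if $T<t_c$. In that case $\liminf_{t\to T}\min_jg_j=0$, since otherwise the solution could be continued. A collision thus means that the center reaches a safety margin and the tube ceases to be defined.

### 2.3 Problem Formulation

Some restriction on the environment is necessary, because balls that close a cavity defeat every continuous curve inside it.

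**Definition 2.2.** A pair $(t,x)$ is a *boundary point* if $\min_jg_j(t,x)=0$. Obstacle $j$ is *active* there if $g_j(t,x)=0$. The *opening* of an environment is the infimum, over its boundary points, of

$$\operatorname{dist}\big(0,\operatorname{conv}\{u_j(t,x):j\text{ active}\}\big).$$

The environment is *unpinched* if its opening is positive.

Disjoint margins have opening $1$. A free wedge of angle $2\chi$ between two margins has opening $\sin\chi$. An exposed external tangency has opening $0$.

**Definition 2.3.** The *critical opening* $\alpha^*(\mathcal W)$ is the supremum of the openings of environments in which some solution collides, for some start, target and assignment of rules. We set $\sup\emptyset=0$. The design is *safe* if $\alpha^*(\mathcal W)=0$, that is, if no solution collides in any unpinched environment.

**Remark 2.4.** For $n_o$ obstacles and smoothing parameter $\nu$, the tube radius in [1] is

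$$\rho=-\frac1\nu\ln\Big(e^{-\nu\rho_{\max}}+\sum_je^{-\nu(g_j+\rho_{\min})}\Big).$$

While the center is free, $\rho_{\min}-\nu^{-1}\ln(n_o+1)<\rho<\min_j(g_j+\rho_{\min})$. If $\nu\rho_{\min}\ge\ln(n_o+1)$, a noncolliding solution therefore gives an obstacle-free tube of positive radius on $[0,t_c)$.

**Problem 2.5.** Determine the safe designs, and estimate $\alpha^*(\mathcal W)$ for the others.

## 3 Designing Safe Swirls

For a matrix $M$ with $M+M^\top$ positive definite, define the *linear rule*

$$R_M(u)=\frac{Mu}{u^\top Mu}.$$

If $M=I_n+J$ with $J$ skew-symmetric, its swirl is $Ju$. The distance of a design from the linear rules is

$$\delta(\mathcal W)=\inf_M\ \max_{R\in\mathcal W}\ \sup_{u\in\operatorname{dom}R}\|R(u)-R_M(u)\|.$$

Taking $M=I_n$ shows that $\delta(\mathcal W)<K$.

We first adapt the completely-S test [7, 8] to the singular system (1).

**Lemma 3.1.** Let $(T,x_0)$ be a boundary point with $0<T<t_c$, active set $S$ and normals $u_j$. Suppose some $w\in\operatorname{cone}\{u_j:j\in S\}$ satisfies $w\cdot p>0$ for every $j\in S$ and every limit value $p$ of $R_j$ at $u_j$. Then no solution on $[0,T)$ has $x_0$ as a limit point as $t\to T$.

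**Proof.** Write $w=\sum_{j\in S}\mu_ju_j$ with $\mu_j\ge0$. Put $V=\sum_{j\in S}\mu_jg_j$ and $\Phi=\sum_{j\in S}\phi_j$. The spatial gradient of $V$ at $(T,x_0)$ is $w$.

Consider a space-time ball of small radius $\epsilon<T$ about this point. In it, the attraction, the inactive terms and $\partial_tV$ are bounded. Solutions therefore satisfy, almost everywhere,

$$\dot V\ge c\Phi-C,\qquad \|\dot\sigma\|\le K\Phi+C.$$

Decreasing $\epsilon$ makes $\Phi$ as large as we wish, so we may assume $\dot V\ge c(1+\|\dot\sigma\|)$ in the ball.

Suppose $(t_k,\sigma(t_k))\to(T,x_0)$. The graph of $\sigma$ starts outside the ball. For large $k$, it travels a length at least $\epsilon/2$ between its last entry and time $t_k$. Since $V\ge0$ at entry, $V(t_k,\sigma(t_k))\ge c\epsilon/2$. This contradicts $V(T,x_0)=0$. ∎

The next theorem shows that nearly linear designs can fail only in narrow corners.

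**Theorem 3.2.** For every $n\ge2$ and every design, $\alpha^*(\mathcal W)\le96K^2\,\delta(\mathcal W)$.

**Proof.** Take $\delta(\mathcal W)<\delta'\le K$ and a matrix $M$ with $\|R-R_M\|\le\delta'$ for all $R\in\mathcal W$. Scale $M$ so that $\|M\|=1$. Since $\|R_M\|\le2K$,

$$\|Mz\|\,\|z\|\le2K\,z^\top Mz\qquad\text{for all }z.$$

Let $\lambda=\min_{u\in\mathbb S}u^\top Mu$, attained at $a$. Then $\|Ma\|\le2K\lambda$. Choose $b\in\mathbb S$ with $\|Mb\|=1$ and $a\cdot b\ge0$. For $s>0$, the vector $z=a+sb$ has $\|z\|\ge1$, so

$$s-2K\lambda\le\|Mz\|\le2Kz^\top Mz\le4K(\lambda+s^2).$$

Setting $s=1/(8K)$ gives $\lambda\ge1/(96K^2)$.

Now take a boundary point of an environment with opening $\alpha>\delta'/\lambda$. Let $Z$ be the convex hull of the active normals, and let $W=\operatorname{cone}Z\cap B(0,1)$. For each $z\in Z$, the vector $w=z/\|z\|\in W$ satisfies $w^\top Mz\ge\lambda\alpha$. By the minimax theorem, a single $w\in W$ satisfies this for all $z\in Z$.

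Since $0<u_j^\top Mu_j\le1$, we obtain $w\cdot R_M(u_j)\ge\lambda\alpha>\delta'$ for every active $j$. Every limit value of $R_j$ at $u_j$ lies within $\delta'$ of $R_M(u_j)$, so Lemma 3.1 applies. A colliding solution would accumulate at a boundary point, so none exists. Letting $\delta'\downarrow\delta(\mathcal W)$ finishes the proof. ∎

**Remark 3.3.** Lemma 3.1 tolerates any additional bounded term in (1). Bounded vectors $v_j$, such as unit null vectors, are therefore safe by the case $M=I_n$. Their effect relative to the repulsion vanishes at the margin. Assumption 1 concerns swirls that remain effective there.

## 4 Trap Design

We now prove the converse in three stages. First, a finite algebraic obstruction produces a collision. Second, the absence of such obstructions yields a map that nearly preserves positive dependence. Third, such a map is nearly linear.

### Stage 1: From traps to collisions

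**Definition 4.1.** A *trap of size $k$* consists of rules $R_i\in\mathcal W$, distinct normals $u_i\in\operatorname{dom}R_i$ for $i=1,\dots,k$, and a vector $w\in\operatorname{cone}\{u_i\}$, such that

$$w\cdot R_i(u_i)<0\ \text{ for all }i,\qquad a:=\operatorname{dist}(0,\operatorname{conv}\{u_i\})>0.$$

We call $a$ its opening.

**Lemma 4.2.** Given such a trap, there are $k$ static, pairwise disjoint ball obstacles forming an environment of opening $a$, a target, and a nonempty open set of starts from which every solution collides. The target and the starts lie outside the sensing range.

**Proof.** Take the margins $B(-ru_i,r)$, all of which pass through $0$. If $r$ is slightly larger than $\rho_{\min}$, the obstacles themselves are disjoint.

At a boundary point $x$, the active normals are $u_i+x/r$. They are unit vectors with the same mutual distances as the corresponding $u_i$, and hence the same Gram matrix. Thus the opening is $a$.

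Choose $e\in\mathbb S$ with $e\cdot u_i\ge a$ for all $i$, and set $\eta=-\Lambda e$ with $\Lambda\ge1$.

*Step (i): capture.* Write $w=\sum\mu_iu_i$ with $\mu_i\ge0$, and put $V=\sum\mu_ig_i$. We have $\nabla V(0)=w$ and $w\cdot e>0$. In a small ball $B(0,\epsilon)$, continuity gives

$$\dot V\le-c\Big(\Lambda\beta+\sum_i\phi_i\Big)\le-c'(\beta+\|\dot\sigma\|),$$

where $\epsilon$ and $c'$ do not depend on $\Lambda$.

Let $\mathcal O=\{x:\|x\|<\epsilon/2,\ V(x)<c'\epsilon/2\}$. Since $V\ge0$ at free points, a solution entering $\mathcal O$ can never leave $B(0,\epsilon)$. Since $\int^{t_c}\beta=\infty$, it cannot exist up to $t_c$. It therefore collides.

*Step (ii): approach.* The ray $\{\ell e:\ell>0\}$ is free. Choose $0<\ell_0<\ell_1$ with $\ell_0e\in\mathcal O$ and $\ell_1e$ well outside the sensing range. Choose a small $\epsilon'$ such that the closed $2\epsilon'$-neighborhood of the segment $[\ell_0e,\ell_1e]$ is free and $B(\ell_0e,2\epsilon')\subset\mathcal O$.

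Use the time variable $\tau=\Lambda\int_0^t\beta$, which ranges over $[0,\infty)$. In that neighborhood, $d\sigma/d\tau=-e+O(1/\Lambda)$. For large $\Lambda$, every solution starting within $\epsilon'$ of $\ell_1e$ is therefore in $\mathcal O$ at $\tau=\ell_1-\ell_0$. ∎

### Stage 2: Designs without traps

For $w\ne0$, define the open subset of $\mathbb S$

$$N_w=\{u:\ u\in\operatorname{dom}R\text{ and }w\cdot R(u)<0\text{ for some }R\in\mathcal W\}.$$

Fix $R_0\in\mathcal W$ and a countable dense set $D\subset\operatorname{dom}R_0$. After rotating the coordinate system, we may assume

$$w\cdot R_0(u)\ne0\qquad\text{for all }w\in\mathbb Q^n_*,\ u\in D.\tag{2}$$

Almost every rotation achieves this, because there are only countably many conditions. For $\alpha\ge0$, consider the following property.

> $(H_\alpha)$ For every $w\in\mathbb Q^n_*$ there is $L(w)\in\mathbb S$ such that $L(w)\cdot u\le\alpha$ for all $u\in N_w$.

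**Lemma 4.3.**

(i) If there is no trap of size at most $n$ and opening greater than $\alpha$, then $(H_\alpha)$ holds.

(ii) If there is no trap of size at most $3$, then $(H_0)$ holds.

(iii) Suppose $(H_\alpha)$ holds with $\alpha\le1/(12K)$, and put $\gamma=1/(6K)$. Then for all $w$ and all finite families $\{w_i\}$ in $\mathbb Q^n_*$,

$$L(w)\cdot w\ge\gamma\|w\|,\tag{3}$$

$$0\in\operatorname{conv}\{w_i\}\ \Longrightarrow\ \operatorname{dist}\big(0,\operatorname{conv}\{L(w_i)\}\big)\le\alpha.\tag{4}$$

**Proof.** (i) Suppose $(H_\alpha)$ fails at $w$. The open sets $\{\ell\in\mathbb S:\ell\cdot u>\alpha\}$, for $u\in N_w$, then cover $\mathbb S$. A finite subcover gives a polytope with vertices in $N_w$ that contains $B(0,\alpha)$ in its interior. The ray through $w$ meets a facet. By Carathéodory's theorem, $w$ lies in the cone of at most $n$ vertices of that facet. These form a trap of opening greater than $\alpha$.

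(ii) Let $\mathcal A$ and $\mathcal B$ be the open sets of positive multiples of elements of $N_w$ and $N_{-w}$, respectively. By (2), their union is dense in $\mathbb R^n$.

The set $\mathcal A+\mathcal A+\mathcal A$ is open and invariant under positive scaling. If it contained $0$, it would also contain $w$. By Carathéodory's theorem for cones, $w$ would then be a positive combination of at most three linearly independent elements of $N_w$, which would form a trap. Hence $0\notin\mathcal A+\mathcal A+\mathcal A$. Similarly, $0\notin\mathcal B+\mathcal B$.

The open set $-(\mathcal A+\mathcal A)$ thus misses $\mathcal A$, so it lies in $\overline{\mathcal B}$. The open set $-\mathcal B$ misses $\mathcal B$, so it lies in $\overline{\mathcal A}$. Together these give $\mathcal A+\mathcal A\subseteq\overline{\mathcal A}$, so $\overline{\mathcal A}$ is a convex cone.

This cone omits $w$, because $w\cdot R(u)>0$ whenever $u$ is at distance less than $1/K$ from $w/\|w\|$. It therefore lies in a half-space, which is $(H_0)$.

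(iii) Put $\hat w=w/\|w\|$. If $u\in\operatorname{dom}R_0$ and $\|u+\hat w\|<1/K$, then

$$\hat w\cdot R_0(u)=(u+\hat w)\cdot R_0(u)-1<0.$$

By density, $L(w)\cdot u\le\alpha$ on this whole spherical cap. The cap contains $y/\|y\|$ for $y=-\hat w+L(w)/(3K)$. Hence $L(w)\cdot\hat w\ge1/(3K)-2\alpha\ge\gamma$, which proves (3).

If the distance in (4) exceeds $\alpha$, some $u\in D$ satisfies $L(w_i)\cdot u>\alpha$ for all $i$. Then $u\notin N_{w_i}$, and (2) gives $w_i\cdot R_0(u)>0$ for all $i$. Thus $0\notin\operatorname{conv}\{w_i\}$. ∎

### Stage 3: Rigidity

The next lemma is a stable form of the fundamental theorem of projective geometry. It assumes neither continuity nor injectivity. Step (iii) of its proof combines the classical geometric construction of addition [9] with Hyers' doubling argument [10].

**Lemma 4.4.** Let $n\ge3$ and $0<\gamma<1$. There are $\alpha_0,C>0$, depending only on $n$ and $\gamma$, with the following property. If $L:\mathbb Q^n_*\to\mathbb S$ satisfies (3) and (4) with $0\le\alpha\le\alpha_0$, then some matrix $A$ with $\|A\|,\|A^{-1}\|\le C$ satisfies

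$$\angle(L(w),Aw)\le C\alpha\qquad\text{for all }w\in\mathbb Q^n_*.$$

**Proof.** Applied to pairs, (4) gives $\|L(w)+L(-tw)\|\le2\alpha$ for rational $t>0$. Consequently $\|L(tw)-L(w)\|\le4\alpha$. We also need the following *span rule*.

> Suppose $w=\sum c_ia_i$ with $w,a_i\in\mathbb Q^n_*$. Suppose also that $\|\sum t_iL(a_i)\|\ge b\sum|t_i|$ for all real $t_i$, where $b>6\alpha$. Then $L(w)$ is within $12\alpha/b$ of a combination $\sum c_i'L(a_i)$ in which $c_i'\ge0$ whenever $c_i\ge0$.

To prove it, apply (4) to $w$ and the vectors $-\operatorname{sgn}(c_i)a_i$ with $c_i\ne0$. This gives convex weights with

$$\Big\|\lambda_0L(w)-\sum\lambda_i\operatorname{sgn}(c_i)L(a_i)\Big\|\le3\alpha.$$

Hence $b(1-\lambda_0)\le\lambda_0+3\alpha$. Since $b\le1$, we get $\lambda_0\ge b/4$, and we divide by $\lambda_0$.

*Step (i): if $\alpha=0$, then $Z_f=\{w\in\mathbb Q^n_*:f\cdot L(w)=0\}$ is nowhere dense for every $f\in\mathbb S$.*

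We use an elementary observation twice. Let $W,O\subset\mathbb R^n\setminus\{0\}$ be nonempty open sets, with $W$ connected and $O$ invariant under positive scaling. Suppose a function $h$ on $W\cap\mathbb Q^n$ satisfies $h(x)=h(y)$ whenever $y-x\in O$. Then $h$ is constant. Indeed, for any $z\in W$ we can choose a rational $y\in W\cap(z+O)$, and then $h=h(y)$ at all rational points near $z$.

For distinct $x,y\in\mathbb Q^n_*$, condition (4) with $\alpha=0$ gives

$$0\in\operatorname{conv}\{L(x),\,L(y-x),\,-L(y)\}.\tag{5}$$

Suppose $Z_f$ contains all rational points of an open ball $W$. By (3), $f\cdot L>0$ at the rational points of an open cone $O$ around $f$. For rational $x,y\in W$ with $y-x\in O$, taking the inner product of (5) with $f$ shows that the middle weight vanishes. Thus $L(x)=L(y)$. By the observation, $L$ equals a constant $p$ at the rational points of $W$, and hence at those of the open cone $O'$ generated by $W$.

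The set $W'=\{w:|p\cdot w|<\gamma\|w\|\}$ is connected because $n\ge3$. By (3), $L\ne\pm p$ on it. By (5), the plane $\operatorname{span}\{p,L(w)\}$ is the same at rational points $x,y\in W'$ with $y-x\in O'$. It is therefore one fixed plane $E$. A rational $w$ close to a unit vector orthogonal to $E$ lies in $W'$ and violates (3).

This contradiction shows that the rational points outside $Z_f$ are dense. Let $P$ be the real convex hull of $\{w\in\mathbb Q^n_*:f\cdot L(w)>0\}$. By (4), $f\cdot L>0$ at every rational point of $P$, so $Z_f$ misses $P\cup(-P)$. This union is dense, and $P$ is convex with nonempty interior. Hence $\operatorname{int}P\cup\operatorname{int}(-P)$ is an open dense set that misses $Z_f$.

*Step (ii): normalization.*

Suppose the lemma fails. Then there are maps $L_k$ with errors $\alpha_k\le1/k$ for which the conclusion fails with $C=k$. Their domain is countable, so a subsequence converges pointwise to a map $L_\infty$ satisfying (3) and (4) with $\alpha=0$.

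By Step (i), we can successively choose a rational basis $a_1,\dots,a_n$ whose images under $L_\infty$ also form a basis. We can then choose a rational $a_0$ such that $a_0$ and $L_\infty(a_0)$ have no zero coordinate in the respective bases. Rescale $a_1,\dots,a_n$ by nonzero rationals so that $a_0=\sum_{i=1}^n a_i$. The span rule gives $L_\infty(a_0)=\sum d_iL_\infty(a_i)$ with all $d_i>0$.

For large $k$, write $L_k(a_0)=\sum d_i^kL_k(a_i)$, and define $A_k$ by $A_ka_i=d_i^kL_k(a_i)$ for $1\le i\le n$. These matrices converge to an invertible matrix.

Put $F=A_k^{-1}L_k$ and $\alpha=\alpha_k$. Use coordinates in which $a_i=e_i$ and $a_0=\mathbf 1=(1,\dots,1)$. Write $y\approx z$ if the angle between $y$ and $z$ is $O(\alpha)$. All implicit constants below are independent of $k$ and of the points considered, and all arguments of $F$ are rational.

The norm of $F$ is bounded above and away from zero, and the span rule holds for $F$. Moreover, $F(e_i)$ and $F(\mathbf 1)$ are positive multiples of $e_i$ and $\mathbf 1$. We will show that $F(w)\approx w$ for all $w$, which contradicts the choice of $L_k$ for large $k$.

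*Step (iii): a cube of directions.*

For a nonempty index set $I$, let $e_I=\sum_{i\in I}e_i$. The span rule for $\{e_i\}_{i\in I}$ shows that the coordinates of $F(e_I)$ vanish outside $I$ and are nonnegative inside $I$, up to $O(\alpha)$. The span rule for $\{\mathbf 1\}\cup\{e_j\}_{j\notin I}$ shows that the coordinates inside $I$ agree up to $O(\alpha)$. Hence $F(e_I)\approx e_I$.

For $i<n$ and $s\in[0,1]$, apply the span rule to $e_n+se_i=(1-s)e_n+s(e_n+e_i)$. We obtain $f_i(s)\in[0,1]$, with $f_i(0)=0$ and $f_i(1)=1$, such that

$$F(e_n+se_i)\approx e_n+f_i(s)e_i.$$

For $x\in[0,1]^{n-1}$, apply the span rule to $(x,1)=(e_n+x_ie_i)+\sum_{j\ne i,n}x_je_j$. The coordinates of $F(x,1)$ satisfy $F_i=f_i(x_i)F_n+O(\alpha)$ and $F_n\ge-O(\alpha)$. Since this holds for every $i<n$,

$$F(x,1)\approx\big(f_1(x_1),\dots,f_{n-1}(x_{n-1}),1\big).\tag{6}$$

Next let $s,t\ge0$ with $s+t\le1$, and apply the span rule to

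$$(s+t,t,\dots,t,1)=(e_n+se_1)+t(\mathbf 1-e_n).$$

Comparison with (6) yields

$$f_1(s+t)-f_i(t)=f_1(s)+O(\alpha)\qquad(1<i<n).$$

Such an index $i$ exists because $n\ge3$. Setting $s=0$ gives $f_i=f_1+O(\alpha)$. The function $h(s)=f_1(s)-s$ therefore satisfies

$$h(s+t)=h(s)+h(t)+O(\alpha),\qquad h(1)=0.$$

Let $H=\sup|h|\le1$. For $s\le1/2$, we have $2h(s)=h(2s)+O(\alpha)$ and $h(1-s)=-h(s)+O(\alpha)$. Thus $H\le H/2+O(\alpha)$, so $H=O(\alpha)$. By (6), $F(w)\approx w$ throughout the cone $\mathcal K$ generated by $[0,1]^{n-1}\times\{1\}$.

*Step (iv): all directions.*

Fix independent rational vectors $z_1,z_2,z_3$ and $\epsilon>0$ with $B(z_i,\epsilon)\subset\operatorname{int}\mathcal K$. Scale $w$ so that $\epsilon/2\le\|w\|\le\epsilon$. Two of the $z_i$, say $z$ and $z'$, form an independent triple with $w$. By compactness, they can be chosen so that this independence is uniform in $w$.

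Apply the span rule to $w=(z+w)-z$ and to $w=(z'+w)-z'$. This gives

$$F(w)=\lambda w+\mu z+O(\alpha)=\lambda'w+\mu'z'+O(\alpha),\qquad\lambda\ge0.$$

Independence forces $\mu=O(\alpha)$, so $F(w)\approx w$. ∎

We can now answer Problem 2.5 in dimensions three and higher.

**Theorem 4.5.** Let $n\ge3$, and consider system (1) under Assumption 1.

(i) A design $\mathcal W$ is safe if and only if there is a single matrix $M$, with $M+M^\top$ positive definite, such that $R=R_M$ on $\operatorname{dom}R$ for every $R\in\mathcal W$.

(ii) For every other design, there is an unpinched environment of at most three static, disjoint ball obstacles in which, for a suitable target and assignment of rules, every solution from a nonempty open set of starts collides. The target and the starts lie outside the sensing range.

(iii) There is $c=c(n,K)>0$ such that

$$c\,\delta(\mathcal W)\le\alpha^*(\mathcal W)\le96K^2\,\delta(\mathcal W).$$

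The lower bound already holds for environments of at most $n$ static balls.

**Proof.** We first show that there are $\alpha_1,C_2>0$, depending only on $n$ and $K$, such that

$$(H_\alpha)\text{ with }0\le\alpha\le\alpha_1\quad\Longrightarrow\quad \max_{R\in\mathcal W}\sup_u\|R(u)-R_M(u)\|\le C_2\alpha\ \text{ for some linear rule }R_M.\tag{7}$$

Take $A$ from Lemmas 4.3(iii) and 4.4, and put $M=A^\top$. Fix $R\in\mathcal W$ and $u\in\operatorname{dom}R$. If $w$ is rational and $w\cdot R(u)<0$, then $L(w)\cdot u\le\alpha$, and so

$$w\cdot Mu=Aw\cdot u\le C_1\alpha\|w\|.$$

By continuity, this holds for all real $w$ with $w\cdot R(u)\le0$. These vectors form the polar cone of the ray through $R(u)$, so $Mu$ is within $C_1\alpha$ of that ray. Write $Mu=\lambda R(u)+O(\alpha)$ with $\lambda\ge0$.

For small $\alpha$, the bounds on $\|A^{-1}\|$ and $\|R\|$ keep $\lambda$ bounded away from zero. Also, $u^\top Mu=\lambda+O(\alpha)$. Since $\operatorname{dom}R$ is dense, $M+M^\top$ is positive definite. Dividing by $u^\top Mu$ gives (7).

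A design of the form in (i) is safe by Theorem 3.2. For any other design, (7) shows that $(H_0)$ fails. Lemma 4.3(ii) then supplies a trap of size at most three, and Lemma 4.2 applies. This proves (i) and (ii).

For (iii), the upper bound is Theorem 3.2. Choose $0<c<\min\{1/C_2,\alpha_1/K\}$, and suppose $\delta=\delta(\mathcal W)>0$. If $(H_{c\delta})$ held, (7) would give $\delta\le C_2c\delta<\delta$. Hence Lemma 4.3(i) supplies a trap of size at most $n$ and opening greater than $c\delta$. Lemma 4.2 completes the proof. ∎

**Remark 4.6.** Three cannot be replaced by two in (ii). Let $\omega$ be a small, smooth, odd tangent field on $\mathbb S$ that vanishes on a nonempty open set but not everywhere. Its rule is not linear, because linear rules are analytic. Smallness ensures that $\Omega(x)=\|x\|\omega(x/\|x\|)$ has Lipschitz constant $q<1$.

For two nonantipodal normals and any convex combination $z=\lambda_1u_1+\lambda_2u_2$,

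$$z\cdot\big(\lambda_1R(u_1)+\lambda_2R(u_2)\big)=\|z\|^2+z\cdot\big(\Omega(\lambda_1u_1)-\Omega(-\lambda_2u_2)\big)\ge(1-q)\|z\|^2>0.$$

The minimax theorem gives the vector required by Lemma 3.1. This rule therefore never collides in an unpinched environment of two balls.

## 5 Case Studies

We specialize the analysis to the two settings considered in [1].

### 5.1 Mobile Robot

In the plane there are many nonlinear safe rules. For a rule that is continuous on the whole circle, let $\psi(\vartheta)$ be the angle of $R(\cos\vartheta,\sin\vartheta)$, chosen so that $|\psi(\vartheta)-\vartheta|<\pi/2$.

**Theorem 5.1.** Let $n=2$, and suppose all rules are continuous on $\mathbb S$. A design is safe if and only if it consists of one rule, whose function $\psi$ is strictly increasing and satisfies $\psi(\vartheta+\pi)=\psi(\vartheta)+\pi$.

**Proof.** *Sufficiency.* At a boundary point of an unpinched environment, let the extreme active normals have angles $\vartheta_1\le\vartheta_2<\vartheta_1+\pi$. The interval

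$$\big(\psi(\vartheta_2)-\pi/2,\ \psi(\vartheta_1)+\pi/2\big)$$

is nonempty. Its left endpoint is below $\vartheta_2$ and its right endpoint is above $\vartheta_1$, so it meets $[\vartheta_1,\vartheta_2]$. By monotonicity, a vector $w$ with angle in this intersection satisfies the hypothesis of Lemma 3.1.

*Necessity.* Let $\psi,\tilde\psi$ belong to rules of a safe design, possibly the same rule, and let $\vartheta_1<\vartheta_2<\vartheta_1+\pi$. Then

$$\tilde\psi(\vartheta_2)\le\psi(\vartheta_1)+\pi.\tag{8}$$

Otherwise, any $w$ with angle in $(\psi(\vartheta_1)+\pi/2,\tilde\psi(\vartheta_2)-\pi/2)$ would give a trap.

By continuity, $\tilde\psi(\vartheta+\pi)\le\psi(\vartheta)+\pi$. Exchanging the rules and using $\psi(\vartheta+2\pi)=\psi(\vartheta)+2\pi$ gives equality. Hence $\psi(\vartheta+\pi)=\psi(\vartheta)+\pi$ and $\tilde\psi=\psi$. Inequality (8) now says that $\psi$ is nondecreasing.

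Suppose $\psi$ is constant on an open interval. Choose $\vartheta_2-\pi<\vartheta_1$ in that interval, and place two margins with normals at angles $\vartheta_1,\vartheta_2$ as in Lemma 4.2. The unit vector $w$ at angle $\psi(\vartheta_1)+\pi/2$ is a strictly positive combination of $u_1$ and $u_2$. Near $0$, both pushes are orthogonal to $w$, so $w\cdot\dot\sigma\le-c\beta$.

Free points satisfy $u_i\cdot x\ge-\|x\|^2/(2r)$, and hence $w\cdot x\ge c\|x\|$ near $0$. A solution sufficiently close to $0$ therefore stays close and collides. Step (ii) of Lemma 4.2 applies unchanged, contradicting safety. ∎

For example, let $v_j$ be $m_j$ rotated counterclockwise by a right angle, and put $\kappa_j=k_{3,j}/k_{2,j}$. Then $\psi_j(\vartheta)=\vartheta+\arctan\kappa_j$. This design is safe exactly when all the ratios $\kappa_j$ are equal, so the gains cannot be tuned independently for each obstacle.

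### 5.2 Quadrotor

A natural way to obtain a swirl that never vanishes is to require $\|v_j\|=\|m_j\|$. In odd dimensions, the hairy ball theorem excludes continuous choices. Theorem 4.5 shows that discontinuous choices are unsafe.

**Corollary 5.2.** Let $n\ge3$.

(i) If $n$ is odd and some rule in $\mathcal W$ has $\|\omega\|\ge\kappa>0$ on its domain, then $\alpha^*(\mathcal W)\ge c(n,K)\,\kappa$.

(ii) Suppose each rule has a swirl of constant positive length. Then $\mathcal W$ is safe if and only if all its swirls equal $\kappa Ju$ for one $\kappa>0$ and one orthogonal skew-symmetric matrix $J$. This requires $n$ to be even.

**Proof.** (i) Every real matrix $M$ of odd order has a real unit eigenvector $u$, and $R_M(u)=u$ there. Since rule domains are dense, $\delta(\mathcal W)\ge\kappa$. Apply Theorem 4.5(iii).

(ii) If the swirl of $R_M$ has constant length $\kappa$, then

$$\|Mz\|^2\|z\|^2=(1+\kappa^2)(z^\top Mz)^2.$$

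The polynomial $\|z\|^2$ is irreducible, so it divides $z^\top Mz$. After scaling, $M-I_n$ is therefore skew-symmetric, and $\|(M-I_n)z\|=\kappa\|z\|$. Both directions now follow from Theorem 4.5(i). ∎

In $\mathbb R^3$, the swirl $\omega(u)=e_3\times u$ is linear and hence safe. Normalizing it to unit length destroys safety. An explicit trap is

$$u_1=\tfrac1{13}(12,5,0),\qquad u_{2,3}=\tfrac1{25}(-7,0,\pm24),$$

$$w=(-3,1,0)=\tfrac{13}5u_1+\tfrac{135}{14}(u_2+u_3).$$

The three normals are independent. Their pushes are $\frac1{13}(7,17,0)$ and $\frac1{25}(-7,-25,\pm24)$, whose inner products with $w$ are $-4/13$ and $-4/25$.

## 6 Comparison and Discussion

It is a standard Lyapunov fact that a common skew-symmetric rotation does not change the rate at which a repulsive potential decreases. The corner test in Lemma 3.1 comes from oblique reflection [7, 8]. What is new, to our knowledge, is that passing this test in all corners forces linearity when $n\ge3$, with a two-sided quantitative bound. In particular, orthogonal skew-symmetric matrices, adopted as a design choice in [6], give the only safe constant-length swirls for (1) in these dimensions.

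For the STT of [1], Theorem 4.5(ii) shows that $m_j^\top v_j=0$ alone does not guarantee a tube up to the deadline, even among static, disjoint obstacles. Disjoint margins suffice, by Lemma 3.1. In unpinched environments, bounded $v_j$ or a common linear rule also suffice. Since [1] does not specify the $v_j$ used in its experiments, we make no claim about them.

The obstruction comes from choosing the swirl separately for each obstacle. It disappears under the familiar alternative of circulating around the total potential. Put $P=\sum_j\phi_ju_j$, and consider solutions of

$$\dot\sigma=\beta(\eta-\sigma)+P+v,\qquad v\perp P,\quad\|v\|\le K\|P\|.$$

Let $U=\sum_j\int_{g_j}^\infty\phi_j\,dg$, with $\phi_j$ viewed as a function of the gap. Then $\nabla U=-P$ and $|\partial_tU|\le C\sum\phi_j$. In an unpinched environment, compactness of the boundary gives $\|P\|\ge c\sum\phi_j-C$. On any interval $[0,T)$ with $T<t_c$, it follows that

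$$\dot U\le-\|P\|^2+C\|P\|+C\le C'.$$

Since $U\to\infty$ at the margins, no collision occurs. A nonvanishing swirl can thus be used safely in three dimensions if the repulsions are added first.

## 7 Conclusion

We characterized the normal-dependent swirls that keep a real-time STT safe in all unpinched environments of moving balls. In dimensions three and higher, all obstacles must share one linear rule, and the distance from such a rule determines the critical corner opening up to constants. In the plane, continuous safe designs consist of one odd, strictly monotone rule.

Two questions remain open here. One is whether linear rules survive, from almost every start, the isolated pinches that occur when margins merge. The other is which safe rules also bring the tube to its target by the deadline.
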